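\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rg}{\mathrm{r}_{\mathfrak{g}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cubic polynomials on compact Lie groups: a short proof of the reduction, with explicit commuting integrals in the semisimple case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abrunheiro, Camarinha and Clemente-Gallardo reduced the Hamiltonian system of cubic polynomials on a compact connected Lie group $G$, with a bi-invariant metric, to the product of a coadjoint orbit, the Lie algebra and its dual. For semisimple $G$ they deduced from the Lie--Cartan theorem that the reduced system has, locally, $1+\frac12(\dim G+\operatorname{rank}G)$ independent integrals in involution. We give a short proof of these results which does not use that theorem. In the semisimple case the integrals are written down: they are the energy, the Cartan components of a conserved vector, and one translate of the discriminant of this vector for each positive root. They are polynomial and, for every coadjoint orbit, independent on an open dense subset of the reduced space.
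\end{abstract}

\section{Introduction}

A curve $x$ in a Riemannian manifold is a cubic polynomial when it is a critical point of $\frac12\int\|\mathrm{D}\dot x/\dd t\|^2\dd t$ with the end positions and velocities held fixed. Such curves were studied by Noakes, Heinzinger and Paden \cite{NHP} and by Crouch and Silva Leite \cite{CSL}. On a Lie group $G$ with a bi-invariant metric they are the solutions of
\begin{equation}\label{eq:cubic}
Y=x^{-1}\dot x,\qquad \dddot Y+[Y,\ddot Y]=0 .
\end{equation}
The vector $\ddot Y+[Y,\dot Y]$ is constant along each solution, a fact on which the theory of Lie quadratics rests \cite{Noakes}.

For $G$ compact and connected, of dimension $n$, Abrunheiro, Camarinha and Clemente-Gallardo \cite{ACC} applied Marsden--Weinstein reduction \cite{MW} to a Hamiltonian form of (\ref{eq:cubic}). They obtained a system on $\mathcal{O}_\eta\times\g\times\g^*$, where $\mathcal{O}_\eta$ is a coadjoint orbit, with integrals $l_1,\dots,l_{n+1}$. Their main conclusion concerns semisimple $G$. It says that the $l_i$ are independent on an open dense set, and that on some open subset they give rise to $n+1-\rg$ independent integrals in involution, where $2\rg=n-\operatorname{rank}G$. The proof goes through the Euler--Arnold equations of the semidirect product $G\ltimes\g$, a study of the minors of the Jacobian of the $l_i$ (carried out for regular $\eta$), and the Lie--Cartan theorem \cite{AKN}.

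Our aim is a shorter proof of the reduction and of this conclusion, which is contained in theorem \ref{thm:main}. It differs from the original in three places. First, we regard $G\times\g$ as a plain product, so that one formula gives all the Hamiltonian vector fields we need. Second, we test independence on these vector fields. Their components along the orbit can be ignored, so no minors involving the orbit occur and singular $\eta$ are covered too. Third, we replace the Lie--Cartan theorem by an explicit list of polynomials, whose independence is seen from a Jacobian that is diagonal to lowest order. The commuting integrals are therefore globally defined. Beyond calculus on manifolds, the proof uses only the textbook facts on roots stated in section \ref{sec:prelim}.

Several ingredients are due to others. The product form of the reduced Poisson structure is the Ostrogradsky--Lie--Poisson bracket of Gay-Balmaz, Holm, Meier, Ratiu and Vialard \cite[section 7.2]{GHMRV}. The link between the rank of a momentum map and isotropy, which lies behind lemma \ref{lem:indep}, is standard \cite{OR}, and the test pair in that lemma is of the kind used to generate a semisimple Lie algebra by two elements \cite{Kuranishi}. Translating invariant polynomials is the argument shift method, developed by Mishchenko and Fomenko \cite{MF} from a construction of Manakov. Both the involution argument in lemma \ref{lem:shift} and the existence of a commuting family of that size are theirs, and composing such a family with a momentum map is a familiar device (see \cite{BJ}). We do not invoke their completeness theorem. We prove independence directly, by shifting a single invariant to the points where a line crosses the root hyperplanes. The closest ideas we know are the linearization of a Poisson pencil at its singular parameters, by Bolsinov and Izosimov \cite{BI}, and Izosimov's use of the points where a line meets the singular set \cite{Izosimov}.

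Section \ref{sec:prelim} sets the notation and section \ref{sec:ham} describes the Hamiltonian system. Section \ref{sec:red} carries out the reduction and constructs the integrals.

\section{Preliminary notes}\label{sec:prelim}

\subsection{The group and its metric}

Throughout, $G$ is a compact connected Lie group of dimension $n>0$ with a bi-invariant metric. On its Lie algebra $\g$ we then have $\ip{[Z,A]}{B}=\ip{Z}{[A,B]}$. We identify $\g^*$ with $\g$ by the metric, so that $\Ad_x^*\eta=\Ad_{x^{-1}}\eta$ and $\ad_Y^*\xi=[\xi,Y]$. The orbit and the stabilizer of $\eta\in\g$ are written $\mathcal{O}_\eta$ and $G_\eta$, and $\dim\mathcal{O}_\eta=2m$.

Each $Z\in\g$ defines a two-form on $\g$,
\[
\omega_Z(A,B)=\ip{Z}{[A,B]} .
\]
In an orthonormal basis with structure constants $C_{ij}^k$, its matrix is $(\sum_kC_{ij}^kZ_k)$. As in \cite{ACC}, $2\rg$ denotes the largest rank of these matrices.

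\subsection{Roots}\label{sec:roots}

Suppose that $G$ is semisimple, so that $\g$ has zero centre, and let $\ft$ be the Lie algebra of a maximal torus. We use the following facts \cite[chapters IV and V]{BtD}. Every element of $\g$ is conjugate to an element of $\ft$. There are orthonormal bases $T_1,\dots,T_r$ of $\ft$ and $u_1,v_1,\dots,u_q,v_q$ of $\ft^\perp$ such that
\begin{equation}\label{eq:roots}
[z,u_j]=\alpha_j(z)v_j,\qquad [z,v_j]=-\alpha_j(z)u_j\qquad(z\in\ft),
\end{equation}
where the positive roots $\alpha_1,\dots,\alpha_q$ are non-zero, pairwise non-proportional linear forms on $\ft$.

It follows that
\begin{equation}\label{eq:omega}
\omega_z=\sum_{j=1}^q\alpha_j(z)\,u_j\wedge v_j\qquad(z\in\ft).
\end{equation}
Hence $\rg=q$, while $n=r+2q$. We fix $a\in\ft$ on which no root vanishes. By (\ref{eq:roots}), its centralizer is $\ft$.

\section{Hamiltonian system}\label{sec:ham}

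\subsection{The control problem}

The control problem of cubic polynomials has state $(x,Y)\in G\times\g$, equations $x^{-1}\dot x=Y$, $\dot Y=U$, and cost $\frac12\int\|U\|^2\dd t$. We write the points of $T^*(G\times\g)=T^*G\times T^*\g$ as $(x,\theta,Y,\xi)$, where $\theta$ is the covector at $x$ translated on the left to the identity. Maximizing $\ip{\theta}{Y}+\ip{\xi}{U}-\frac12\|U\|^2$ over $U$ gives the system to be studied:
\[
H=\ip{\theta}{Y}+\tfrac12\|\xi\|^2,\qquad
\Omega=-\dd\big(\ip{\theta}{x^{-1}\dd x}+\ip{\xi}{\dd Y}\big).
\]
This is the system of \cite[section 3]{ACC}, where the coordinate $\theta$ is traded for
\[
\mu=\theta+[\xi,Y].
\]

\subsection{Hamiltonian vector fields}

Our conventions are $i_{X_f}\Omega=\dd f$ and $\{f,g\}=\dd f(X_g)$. Write tangent vectors as $w=(A,\delta\theta,\delta Y,\delta\xi)$, with $A=x^{-1}\delta x$. The Maurer--Cartan equation gives
\begin{equation}\label{eq:Omega}
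\Omega(w,w')=\ip{A}{\delta\theta'}+\ip{[\theta,A]-\delta\theta}{A'}
+\ip{\delta Y}{\delta\xi'}-\ip{\delta\xi}{\delta Y'} .
\end{equation}
For a function $f(\theta,Y,\xi)$ with partial gradients $f_\theta,f_Y,f_\xi$, we read off
\begin{equation}\label{eq:XfUp}
X_f=\big(f_\theta,\,[\theta,f_\theta],\,f_\xi,\,-f_Y\big).
\end{equation}

\section{Reduction of the Hamiltonian system}\label{sec:red}

\subsection{The reduced space and its dynamics}

The action $g\cdot(x,\theta,Y,\xi)=(gx,\theta,Y,\xi)$ of $G$ preserves $H$ and the canonical one-form. Evaluating that form on the generators of the action gives the momentum map $J=\Ad_x\theta$. Fix any $\eta\in\g$ and put
\[
M=\mathcal{O}_\eta\times\g\times\g\;\cong\;\mathcal{O}_\eta\times\g\times\g^* .
\]

\begin{prop}\label{prop:red}
The map $\pi:J^{-1}(\eta)\to M$ which forgets $x$ identifies $J^{-1}(\eta)/G_\eta$ with $M$. There is a unique symplectic form $\bar\Omega$ on $M$ with $\pi^*\bar\Omega=\Omega|_{J^{-1}(\eta)}$, and the restriction to $M$ of a function $f(\theta,Y,\xi)$ has Hamiltonian vector field
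\begin{equation}\label{eq:Xf}
X_f=\big([\theta,f_\theta],\,f_\xi,\,-f_Y\big).
\end{equation}
The flow of $H$ projects to the flow of $h=\ip{\theta}{Y}+\frac12\|\xi\|^2$, which is given by
\begin{equation}\label{eq:motion}
\dot\theta=[\theta,Y],\qquad\dot Y=\xi,\qquad\dot\xi=-\theta .
\end{equation}
\end{prop}

\begin{proof}
The level set is the graph $\theta=\Ad_{x^{-1}}\eta$. So $\pi$ is a surjective submersion whose fibres are the $G_\eta$-orbits. The tangent vectors to the graph are those with $\delta\theta=[\theta,A]$. For two such vectors the second term of (\ref{eq:Omega}) vanishes. The first term is $\ip{A}{\delta\theta'}=-\ip{\delta\theta}{A'}$, so it depends only on $\theta,\delta\theta,\delta\theta'$. Thus $\Omega$ descends to a unique two-form $\bar\Omega$, which is closed because its pull-back is.

The field (\ref{eq:XfUp}) is tangent to the graph and projects to (\ref{eq:Xf}), which therefore satisfies $i_{X_f}\bar\Omega=\dd f$. Every covector on $M$ is a value of some $\dd f$, so $\bar\Omega$ is non-degenerate. Taking $f=h$ gives (\ref{eq:motion}).
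\end{proof}

Eliminating $\xi=\dot Y$ and $\theta=-\ddot Y$ from (\ref{eq:motion}) returns the second equation of (\ref{eq:cubic}).

\subsection{Invariants of the reduced system}

For $A\in\g$ let $\mu_A=\ip{\mu}{A}$, regarded as a function on $M$. Given an orthonormal basis $A_1,\dots,A_n$ of $\g$, the functions considered in \cite{ACC} are $l_1=h$ and $l_{i+1}=\mu_{A_i}$.

\begin{prop}\label{prop:brackets}
For all $A,B\in\g$ we have $\{h,\mu_A\}=0$ and $\{\mu_A,\mu_B\}=-\mu_{[A,B]}$.
\end{prop}

\begin{proof}
Formula (\ref{eq:Xf}) gives
\begin{equation}\label{eq:Xmu}
X_{\mu_A}=\big([\theta,A],\,[Y,A],\,[\xi,A]\big).
\end{equation}
The flow of this field applies $\Ad_{\exp(-tA)}$ to each of $\theta,Y,\xi$. It therefore fixes $h$ and applies $\Ad_{\exp(-tA)}$ to $\mu$. So $\{h,\mu_A\}=0$ and $\{\mu_B,\mu_A\}=\ip{[\mu,A]}{B}=\mu_{[A,B]}$.
\end{proof}

From now on $G$ is semisimple, and we use the notation of subsection \ref{sec:roots}.

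\begin{lemma}\label{lem:indep}
The differentials of $l_1,\dots,l_{n+1}$ are linearly independent on the set $D_0\subset M$ where
\begin{equation}\label{eq:D0}
\ip{Y}{\xi}\,\det\big(\ad_Y^2+\ad_\xi^2\big)\neq0 .
\end{equation}
This set is open and dense.
\end{lemma}

\begin{proof}
Since $\ip{(\ad_Y^2+\ad_\xi^2)A}{A}=-\|[Y,A]\|^2-\|[\xi,A]\|^2$, the determinant is non-zero exactly when no $A\neq0$ commutes with both $Y$ and $\xi$.

Suppose that $\lambda\,\dd h+\dd\mu_A=0$ at a point of $D_0$. By (\ref{eq:motion}) and (\ref{eq:Xmu}), the last two components of $\lambda X_h+X_{\mu_A}=0$ are
\[
\lambda\xi+[Y,A]=0,\qquad -\lambda\theta+[\xi,A]=0 .
\]
The inner product of the first equation with $Y$ gives $\lambda=0$. Then $A$ commutes with $Y$ and $\xi$, so $A=0$.

The left side of (\ref{eq:D0}) is a polynomial in $(Y,\xi)$, so it remains to find one pair at which it is non-zero. Take $Y=a$ and $\xi=a+\sum_ju_j$, for which $\ip{Y}{\xi}=\|a\|^2\neq0$. If $A$ commutes with both, then $A\in\ft$ and $0=[A,\xi]=\sum_j\alpha_j(A)v_j$. All roots vanish on $A$, so $A$ is central and hence zero.
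\end{proof}

We now choose the functions of $\mu$ that will commute. Using the exterior power $\omega_Z^q\in\Lambda^{2q}\g$ and the norm induced by the metric, put
\[
\Delta(Z)=\|\omega_Z^q\|^2 .
\]
This is an $\Ad$-invariant polynomial on $\g$. By (\ref{eq:omega}) it equals $(q!)^2\prod_j\alpha_j^2$ on $\ft$, so it is the discriminant up to a constant factor. The linear forms $\alpha_k/\alpha_k(a)$ are pairwise distinct. We may thus fix $c\in\ft$ such that the numbers $t_k=\alpha_k(c)/\alpha_k(a)$ are pairwise distinct, and we set
\[
p_k(Z)=\Delta(Z-t_ka),\qquad k=1,\dots,q .
\]

\begin{lemma}\label{lem:shift}
Consider the $r+q$ polynomials $\ip{T_1}{Z},\dots,\ip{T_r}{Z},p_1(Z),\dots,p_q(Z)$ on $\g$.
\begin{itemize}
\item[(i)] For every $Z$, the form $\omega_Z$ vanishes on any two of their gradients at $Z$.
\item[(ii)] Their gradients are linearly independent on an open dense set $V\subset\g$.
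\end{itemize}
\end{lemma}

\begin{proof}
(i) The gradients are the $T_i$ and the vectors $U_k=\nabla p_k(Z)$. Clearly $\omega_Z(T_i,T_j)=0$. The invariance of $\Delta$ gives $[Z-t_ka,U_k]=0$, that is,
\[
\omega_Z(U_k,\cdot)=t_k\,\omega_a(U_k,\cdot).
\]
As $[a,T_i]=0$, this gives $\omega_Z(U_k,T_i)=0$. It also shows that $\omega_Z(U_k,U_j)$ equals both $t_k\omega_a(U_k,U_j)$ and $t_j\omega_a(U_k,U_j)$. For $j\neq k$ we have $t_j\neq t_k$, so this number is zero.

(ii) Put $z_k=c-t_ka$. Then $\alpha_j(z_k)=(t_j-t_k)\alpha_j(a)$, which vanishes exactly for $j=k$. So the centralizer of $z_k$ is the subalgebra $\g_k=\ft\oplus\mathbb{R}u_k\oplus\mathbb{R}v_k$. By (\ref{eq:omega}), $\omega_{z_k}^q=0$, while $\omega_{z_k}^{q-1}$ is a non-zero multiple of $\bigwedge_{j\neq k}(u_j\wedge v_j)$, the volume element of $\g_k^\perp$. Hence, for any two-form $\beta$,
\[
\omega_{z_k}^{q-1}\wedge\beta=0\quad\Longleftrightarrow\quad\beta|_{\g_k}=0 .
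\]
For $j\neq k$ the form $\omega_{v_j}$ vanishes on $\g_k$, because $v_j$ is orthogonal to this subalgebra. The form $\omega_{v_k}$ does not, because $\omega_{v_k}(a,u_k)=\alpha_k(a)$. Thus the binomial expansion of $(\omega_{z_k}+\sum_js_j\omega_{v_j})^q$ has no constant term, and its only linear term is the non-zero term $qs_k\,\omega_{z_k}^{q-1}\wedge\omega_{v_k}$. Taking squared norms, we get
\begin{equation}\label{eq:diag}
p_k\Big(c+\sum_js_jv_j\Big)=b_ks_k^2+(\text{terms of degree at least $3$ in $s$}),\qquad b_k>0 .
\end{equation}

Consider the Jacobian determinant of the $r+q$ polynomials in the directions $T_1,\dots,T_r$, $v_1,\dots,v_q$. The rows of the linear functions form the block $(I\ \,0)$. So at $c+\sum_js_jv_j$ the determinant equals $\det(\partial p_k/\partial s_j)$, whose lowest term is $\prod_k2b_ks_k$ by (\ref{eq:diag}). The Jacobian is therefore a non-zero polynomial on $\g$, and we take for $V$ the complement of its zero set.
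\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a compact connected semisimple Lie group of dimension $n>0$ with a bi-invariant metric, and let $\eta\in\g^*$ be arbitrary. The reduced system $(M,\bar\Omega,h)$ has the following properties.
\begin{itemize}
\item[(a)] The functions $l_1,\dots,l_{n+1}$ are integrals of motion, independent on an open dense subset of $M$. Under the Poisson bracket, $l_2,\dots,l_{n+1}$ span a Lie algebra isomorphic to $\g$.
\item[(b)] The $n+1-\rg$ functions
\begin{equation}\label{eq:integrals}
h,\qquad\ip{\mu}{T_1},\dots,\ip{\mu}{T_r},\qquad\Delta(\mu-t_1a),\dots,\Delta(\mu-t_qa)
\end{equation}
are polynomials in $l_1,\dots,l_{n+1}$. They are integrals of motion in involution on all of $M$, and they are independent on an open dense subset $D$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from proposition \ref{prop:brackets} and lemma \ref{lem:indep}, the isomorphism being $A\mapsto-\mu_A$.

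The list (\ref{eq:integrals}) has $1+r+q=n+1-\rg$ members. For functions $f,g$ on $\g$, proposition \ref{prop:brackets} and the chain rule give
\[
\{h,f\circ\mu\}=0,\qquad\{f\circ\mu,g\circ\mu\}=-\omega_\mu\big(\nabla f(\mu),\nabla g(\mu)\big).
\]
So the members of the list commute, by lemma \ref{lem:shift}(i). By lemma \ref{lem:indep}, the map $(h,\mu):D_0\to\mathbb{R}\times\g$ is a submersion, hence open. The preimage $D$ of $\mathbb{R}\times V$ is therefore open and dense in $D_0$, and so in $M$. By lemma \ref{lem:shift}(ii), the map with components (\ref{eq:integrals}) is a composition of two submersions on $D$.
\end{proof}

\begin{remark}
Every non-empty open subset of $M$ meets $D$, so the local statement of \cite{ACC} follows by restriction. So does the count of the remaining degrees of freedom made there. Near a point of $D$, a common level set of (\ref{eq:integrals}) has codimension $n+1-\rg$. The commuting Hamiltonian fields of these functions are tangent to it and span the kernel of the restriction of $\bar\Omega$. The local quotient by their flows is thus symplectic, of dimension
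\[
2(n+m)-2(n+1-\rg)=2(m+\rg-1).
\]
This is the classical local reduction of order \cite[chapter 3]{AKN}, in which the step that uses $h$ is the isoenergetic one.
\end{remark}

\begin{example}
For $G=SO(3)$ we have $r=q=1$, and $\Delta(Z)$ is a positive multiple of $\|Z\|^2$. With $c=0$, the three commuting integrals are, up to constant factors, $h$, $\ip{\mu}{a}$ and $\|\mu\|^2$. When $\eta\neq0$ they lower the dimension locally from $8$ to $2$, as found in \cite{ACC}.
\end{example}

\end{document}
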